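# Reversing the Generalized Fano Inequality: Sharp Exponents for Pairs of Codes with a Forbidden Inner Product

Claude

*Autonomous unpublished manuscript*

*Abstract*—The Han–Verdú form of the Fano inequality bounds from below the information needed to make two random variables agree. We bound it from above for words from two constant-composition codes over a fixed finite alphabet, when an integer-valued additive statistic must take an exactly prescribed value. Up to $o(n)$, the codes need no more information than some pair of time-varying memoryless sources with the same rates. This holds at every value well inside the range of those sources, provided they are bounded away from obeying a congruence. We deduce the optimal exponent in the two-family Frankl–Rödl theorem, and show that the largest family of subsets of an $n$-set with no intersection of size $\lfloor n/4\rfloor$ has $(1.9378\ldots+o(1))^n$ members. We also show that the supremum of the measures of measurable subsets of the sphere in $\mathbb R^n$ with no orthogonal pair is $2^{-n/2+o(n)}$, and that the chromatic number of $\mathbb R^n$ is at least $(\sqrt2-o(1))^n$.

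*Index Terms*—Fano inequality, mutual information, couplings, forbidden intersections, orthogonality graph.

## I. The Generalized Fano Inequality

Han and Verdú [1] removed the equiprobability assumption from the Fano inequality by deriving it from the following bound. Here $d$ is the binary divergence. Throughout, $h$ is the binary entropy and logarithms are to base 2.

*Theorem 1 [1]:* If $X,Y,\bar X,\bar Y$ take values in one set, and $\bar X,\bar Y$ are independent, then

$$I(X;Y)+D(P_X\|P_{\bar X})+D(P_Y\|P_{\bar Y})\ \ge\ d\big(P[X=Y]\,\|\,P[\bar X=\bar Y]\big).\tag{1}$$

*Proof:* The left side equals $D(P_{XY}\|P_{\bar X}P_{\bar Y})$. Apply data processing to the indicator of agreement. □

The same argument applies to any event. Fix a finite alphabet $\Omega$ and a function $\kappa:\Omega^2\to\mathbb Z$, and for words of equal length put

$$S(x,y)=\sum_i\kappa(x_i,y_i).$$

The choice $\kappa(a,b)=1\{a=b\}$ counts agreements, and $\kappa(a,b)=ab$ gives the inner product. For nonempty codes $A,B\subset\Omega^n$, let $f_{A,B}$ be the distribution of $S(\bar X,\bar Y)$ when $\bar X,\bar Y$ are independent and equiprobable on $A,B$. Then

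$$\min\big\{I(X;Y)+D(P_X\|P_{\bar X})+D(P_Y\|P_{\bar Y}):\ S(X,Y)=t\text{ a.s.}\big\}=\log\frac1{f_{A,B}(t)}.\tag{2}$$

We seek upper bounds on (2) for codes of which little is known besides their sizes. Even finiteness is difficult, since it asks whether two large codes can avoid one value of $S$. There are two evident ways to avoid it. All values may lie on one side of $t$, as with two Hamming balls. Or all values may obey a congruence, as with a binary linear code and its dual. Section II shows that, on the exponential scale, nothing does better than memoryless versions of these two obstructions.

Frankl and Rödl [2], answering a question of Erdős, proved that forbidding an intersection size $t$, with $t/n$ in a compact subset of $(0,1/2)$, costs an exponential factor. Their constants, and those of the later proof in [6], do not match the known constructions. The polynomial method [3]–[5] is sharp in some single-family cases, but needs prime-power parameters. Reverse hypercontractivity and its refinements [7], [8] bound weighted sums of $f_{A,B}$ from below, which does not exclude a zero at a given $t$.

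Section III derives the following values, each up to a factor $2^{o(n)}$. The middle column gives the best earlier results that we know of.

| Quantity | Earlier | Here |
|---|---|---|
| Largest family with no intersection $\lfloor n/4\rfloor$ | $\le 1.99^n$ [2] | $=(1.9378\ldots)^n$ |
| Largest subset of $\{\pm1\}^n$ with no orthogonal pair, $4\mid n$ | known when $n/4$ is a prime power [4], [5] | $=(1.7547\ldots)^n$ |
| Largest measure on the sphere with no orthogonal pair | $\le(\sqrt3/2)^n$ [14] | $=(1/\sqrt2)^n$ |
| Chromatic number of $\mathbb R^n$ | $\ge1.239^n$ [15] | $\ge(\sqrt2)^n$ |

## II. Mutual-Information Upper Bounds

The letter $C$ denotes constants that depend only on $\Omega$ and $\kappa$ and may change from line to line.

A *profile* of length $n$ is a finitely supported measure $\rho$, of total mass $n$, on pairs $(p,q)$ of distributions on $\Omega$. It describes two time-varying memoryless sources. A *rule* $r$ assigns to each $(p,q)$ a joint distribution $r_{p,q}$ with marginals $p$ and $q$. Its *value* and its *information* are

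$$\int E_{r_{p,q}}[\kappa]\,d\rho\qquad\text{and}\qquad\int D(r_{p,q}\|p\times q)\,d\rho .$$

The values of all rules fill an interval $[t_-(\rho),t_+(\rho)]$. For $t$ in this interval, let $I_\rho(t)$ be the least information of a rule of value $t$. For example, if $\kappa$ counts agreements and $p,q$ are always equiprobable, then $I_\rho(t)=n\,d(t/n\,\|\,1/|\Omega|)$, the equality case of (1).

Now let $\bar X,\bar Y$ be independent and equiprobable on $A,B\subset\Omega^n$. Let $p_i$ be the conditional distribution of $\bar X_i$ given the *earlier* letters $\bar X_{<i}$. Let $q_i$ be that of $\bar Y_i$ given the *later* letters $\bar Y_{>i}$. The *profile of* $(A,B)$ is the sum over $i$ of the laws of $(p_i,q_i)$. By the chain rule, it satisfies

$$\int H(p)\,d\rho=\log|A|,\qquad\int H(q)\,d\rho=\log|B|.\tag{3}$$

Our first bound prescribes $S$ only on average. It is a discrete form of the time-reversed coupling of Courtade, Fathi, and Mikulincer [9]. The product in its proof is also familiar from the wiring of nonsignaling boxes in different orders [10].

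*Theorem 2:* For every rule $r$ on the profile of $(A,B)$, there are $X,Y$, equiprobable on $A,B$ respectively, such that $E\,S(X,Y)$ is the value of $r$ and $I(X;Y)$ is its information.

*Proof:* Define $p_i,q_i$ arbitrarily on null events, extend $r$ by product distributions where necessary, and put

$$P_{XY}(x,y)=\prod_{i=1}^n r_{p_i,q_i}(x_i,y_i).$$

The $i$th factor involves only $x_{\le i}$ and $y_{\ge i}$. Summing over $y_1,y_2,\dots$, in this order, replaces successive factors by $p_j(x_j)$. Summing over $x_n,x_{n-1},\dots$ replaces them by $q_j(y_j)$. Thus $P_{XY}$ has the required marginals.

Stopping both summations before position $i$ shows that $(X_{\le i},Y_{\ge i})$ has distribution

$$P[\bar X_{<i}=x_{<i}]\;P[\bar Y_{>i}=y_{>i}]\;r_{p_i,q_i}(x_i,y_i).$$

Both claims follow by taking the expectations of $\kappa(X_i,Y_i)$ and of $\log\frac{r_{p_i,q_i}(X_i,Y_i)}{p_i(X_i)q_i(Y_i)}$ and summing over $i$. □

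An average does not tell us which values occur. If $A$ and $B$ were Cartesian products of many shorter codes, $f_{A,B}$ would be a convolution, and we could adjust its terms separately. We next show that arbitrary codes nearly have this property.

Fix a positive integer $L$. It will only take finitely many values determined by $\kappa$, so $C$ may depend on it. An *$L$-progression* is a set $\{s,s+L,\dots,s+jL\}$ of integers, with $j\ge0$. Two $L$-progressions are *$u$-close* if they lie in the same class modulo $L$ and their corresponding ends differ by at most $u$.

*Theorem 3:* Let $A,B\subset\Omega^n$ be nonempty, let $n=n_1+n_2$ with $n_1,n_2\ge1$, and let $1\le w\le n$ be an integer. Put $\Delta=C(n/w)\log n$. There are nonempty codes $A_j,B_j\subset\Omega^{n_j}$, $j=1,2$, with the following properties.

a) $A_1$ is a set of prefixes of words of $A$, all of one composition, and $A_2$ is the set of continuations in $A$ of one word of $A_1$. Likewise, $B_2$ is a set of suffixes of words of $B$, all of one composition, and $B_1$ is the set of words that precede, in $B$, one word of $B_2$.

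b) $|A_1||A_2|\ge2^{-\Delta}|A|$ and $|B_1||B_2|\ge2^{-\Delta}|B|$.

c) If $f_{A_j,B_j}\ge\beta_j>0$ on an $L$-progression $\Pi_j$ for $j=1,2$, then $f_{A,B}\ge2^{-\Delta}\beta_1\beta_2$ on an $L$-progression that is $6Lw$-close to $\Pi_1+\Pi_2$.

*Proof:* Write $\bar X=(X',X'')$ and $\bar Y=(Y',Y'')$. Let $A(x')$ be the set of continuations of a prefix $x'$, and $B(y'')$ the set of words preceding a suffix $y''$. Given $X'=x'$ and $Y''=y''$,

$$S(\bar X,\bar Y)=S(x',Y')+S(X'',y'')$$

is a sum of two *independent* terms. Their distributions are

$$g_1=f_{\{x'\},B(y'')},\qquad g_2=f_{A(x'),\{y''\}}.$$

Partition each class modulo $L$ into *cells* of $w$ consecutive terms. At most $Cn/w$ cells meet the possible range of these distributions. The *sketch* of $g_j$ records, for each such cell, the first point where $g_j$ is least, the first point where it is greatest, and the values of $\lfloor\log g_j\rfloor$ at these two points, with $-\infty$ allowed. Positive values of $g_j$ are at least $|\Omega|^{-n}$, so there are at most $2^{C(n/w)\log n}$ sketches.

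Label $(x',y'')$ with its two sketches, the compositions of $x'$ and $y''$, and the integers $\lfloor\log|A(x')|\rfloor$ and $\lfloor\log|B(y'')|\rfloor$. The set $G$ of pairs bearing the most likely label has probability $\gamma\ge2^{-C(n/w)\log n}$.

The pairs of $G$ with $P[(x',Y'')\in G]<\gamma/3$ have total probability at most $\gamma/3$. So do those with $P[(X',y'')\in G]<\gamma/3$. Fix $(x',y'')\in G$ of neither kind, and put

$$A_1=\{z:(z,y'')\in G\},\qquad A_2=A(x'),$$
$$B_2=\{z:(x',z)\in G\},\qquad B_1=B(y'').$$

Property a) is immediate. We have $P[X'\in A_1]\ge\gamma/3$, and each word of $A_1$ has probability less than $2|A_2|/|A|$. Hence $|A_1||A_2|\ge\gamma|A|/6$. The same holds for $B$, which proves b).

For c), note that $f_{A_j,B_j}$ is an average of distributions $g_j$ coming from pairs of $G$. These all have the same sketch.

Suppose that a cell is contained in $\Pi_j$. At its recorded minimum point, one of the averaged distributions is at least $\beta_j$. Therefore every distribution with this sketch is at least $\beta_j/2$ on the whole cell. If such cells exist, let $\Pi_j'$ be their union.

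Otherwise $\Pi_j$ has fewer than $2w$ terms. Take the cell containing its first term. One of the averaged distributions has maximum at least $\beta_j$ on this cell. Therefore every distribution with this sketch is at least $\beta_j/2$ at the recorded maximum point. Let $\Pi_j'$ consist of that point.

In both cases $\Pi_j'$ is $3Lw$-close to $\Pi_j$. For every pair of $G$, we have $g_1*g_2\ge\beta_1\beta_2/4$ on $\Pi_1'+\Pi_2'$. Hence $f_{A,B}\ge\gamma\beta_1\beta_2/4$ there. □

To use Theorem 3 we need a supply of long progressions. The *second difference* of a quadruple of letters $(a,a',b,b')$ is

$$\partial=\kappa(a,b)-\kappa(a',b)-\kappa(a,b')+\kappa(a',b'),$$

and its *weight* in a profile is $\int p(a)p(a')q(b)q(b')\,d\rho$.

*Theorem 4:* Fix $0<\delta<1$ and a quadruple with $\partial\ne0$. There is $c>0$ such that, for all sufficiently large $n$, the following holds. If the quadruple has weight at least $\delta n$ in the profile of $A,B\subset\Omega^n$, then $f_{A,B}$ is positive on a $|\partial|$-progression with at least $cn$ terms.

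The first step of the proof is a weighted version of a counting argument of Pach, Solymosi, and Tardos [11]. The Fourier estimate in the second step is related to that of Rao and Yehudayoff [12].

*Proof: Step 1: Finding two trees.* Call a code a *forward tree on* $J\subset\{1,\dots,n\}$ if its words use only $a,a'$ at the positions of $J$, and any two of its words first differ at a position of $J$. Call it *full* if it has $2^{|J|}$ words. A *backward tree* is defined in the same way, with $b,b'$ and with last differences. A full tree on $J$ contains a full tree on any subset of $J$, obtained by fixing the letters at the other positions of $J$.

Put $\alpha_i=E[p_i(a)p_i(a')]$ and $\alpha_i'=E[q_i(b)q_i(b')]$. By independence, the weight of the quadruple is $\sum_i\alpha_i\alpha_i'$. For a set $U$ of positions, let $N(A)$ count the sets $J\subset U$ on which $A$ contains a full forward tree. We claim that

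$$\log N(A)\ge\sum_{i\in U}\alpha_i.\tag{4}$$

We use induction on the length, the case of length zero being trivial. Let $A(z)$ be the set of continuations of a first letter $z$. Always $N(A)\ge N(A(z))$. If $1\in U$ and both $a$ and $a'$ occur as first letters, then

$$N(A)\ge N(A(a))+N(A(a')),$$

because a set $J$ counted twice on the right yields both $J$ and $J\cup\{1\}$. With $\lambda=p_1(a)/(p_1(a)+p_1(a'))$, the log-sum inequality gives

$$\log N(A)\ge\lambda\log N(A(a))+(1-\lambda)\log N(A(a'))+h(\lambda).$$

Average this bound, with weight $p_1(a)+p_1(a')$, with the trivial bounds for the other letters. Since $h(\lambda)\ge4\lambda(1-\lambda)$, the entropy term contributes at least $\alpha_1$. If $1\notin U$ or $\alpha_1=0$, the trivial bounds suffice. This proves (4).

The set $U=\{i:\alpha_i\ge\delta/2,\ \alpha_i'\ge\delta/2\}$ has at least $\delta n/2$ elements. Choose $0<\eta<1/2$ with $h(\eta)<\delta/2$. At most $2^{h(\eta)|U|}$ subsets of $U$ have size at most $\eta|U|$. So, by (4), $A$ contains a full tree on some $U'\subset U$ with $|U'|\ge\eta|U|$. Repeat the argument backward for $B$ inside $U'$. We obtain full trees in $A$ and $B$ on a common set $J$, with

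$$|J|\ge\delta_1n,\qquad\delta_1=\eta^2\delta/2 .$$

*Step 2: A short progression.* Let $k=|J|$. Index the words of the two trees by their letters on $J$, written as $u,v\in\{0,1\}^k$. A position outside $J$ that is preceded by exactly $j$ positions of $J$ contributes to $S$ a function of $(u_1,\dots,u_j,v_{j+1},\dots,v_k)$. Passing from $v$ to $u$ one bit at a time, we obtain the matrix factorization

$$\big(e^{\mathrm i\theta S}\big)_{u,v}=D_kM_k\cdots D_1M_1D_0 .$$

Each $D_j$ is diagonal and unitary. The matrix $M_j$ acts on the $j$th bit by the $2\times2$ matrix $(e^{\mathrm i\theta\kappa})$ with rows $a,a'$ and columns $b,b'$, whose squared operator norm is $2+2|\cos(\theta\partial/2)|$. Thus the distribution $f$ of $S$ on the two trees satisfies

$$|\hat f(\theta)|\le\Big(\frac{1+|\cos(\theta\partial/2)|}2\Big)^{k/2}\le e^{-k\sin^2(\theta\partial/2)/8}.$$

By Fourier inversion,

$$|f(t+\partial)-2f(t)+f(t-\partial)|\le\frac1{2\pi}\int_{-\pi}^{\pi}4\sin^2(\theta\partial/2)\,|\hat f(\theta)|\,d\theta\le Ck^{-3/2}.$$

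At a maximum point $t_0$ we have $f(t_0)\ge1/(Cn)$ and $f(t_0)\ge f(t_0-\partial)$. Summing second differences gives

$$f(t_0+j\partial)\ge\frac1{Cn}-Cj^2k^{-3/2},\qquad j\ge0.$$

Hence, for every $n$, the hypothesis of the theorem yields a progression with at least $c_0(\delta)n^{1/4}$ terms, where $c_0(\delta)>0$.

*Step 3: Amplification.* Replace $A,B$ by the full trees of Step 1. Define the *excess* of a forward tree $A$ and a backward tree $B$ on a common set $J$ to be $\log|A|+\log|B|-|J|$. It never exceeds the length of the words, and at present it is at least $\delta_1n$.

Fix a large integer $m$. Using Theorem 3 with $L=|\partial|$, cut the positions into two halves, as equal as possible, and continue within each half. A block of length $M\ge2m$ is cut with $w=\lceil M^{1/8}\rceil$. Stop when all lengths lie in $[m,2m)$. By a), the two codes attached to any block are forward and backward trees on the part of $J$ in that block.

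Each position belongs to at most two blocks with length in $[2^jm,2^{j+1}m)$, so there are at most $2n/(2^jm)$ such blocks. By b), one cut loses at most $CM^{7/8}\log M$ of the total excess. All cuts together therefore lose at most $Cnm^{-1/8}\log m$, which is below $\delta_1n/2$ for large $m$.

Call a final block of length $M$ *good* if its excess is at least $\delta_1M/4$. The good blocks have total length at least $\delta_1n/4$, so there are at least $\delta_1n/(8m)$ of them.

For the two codes of a good block, define $\alpha_i,\alpha_i'$ as before, and let $H_i=EH(p_i)$ and $H_i'=EH(q_i)$. These entropies vanish off $J$ and are at most 1 on $J$. Using $h(\lambda)\le2\sqrt{\lambda(1-\lambda)}$, and summing over the positions of the block, we get

$$\frac{\delta_1M}4\le\sum_{i\in J}(H_i+H_i'-1)\le\sum_iH_iH_i'\le4\Big(M\sum_i\alpha_i\alpha_i'\Big)^{1/2}.$$

The quadruple thus has weight at least $(\delta_1/16)^2M$ in this block. Steps 1 and 2 give the block a progression with at least $c_1m^{1/4}$ terms, where $c_1>0$ does not depend on $m$. Every other final block has a one-term progression.

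Now undo the cuts using c). The numbers of terms add, except for a loss of at most $CM^{1/8}$ at a block of length $M$. So $f_{A,B}$ is positive on a progression with at least

$$n\Big(\frac{\delta_1c_1}{8}\,m^{-3/4}-Cm^{-7/8}\Big)$$

terms. The coefficient of $n$ is positive for a sufficiently large fixed $m$. □

We can now bound (2). Call a profile of length $n$ *$\epsilon$-aperiodic* if the second differences of the quadruples of weight at least $\epsilon n$ have greatest common divisor 1.

*Theorem 5:* Fix $\Omega$, $\kappa$, and $0<\epsilon<1$, and let $n$ be sufficiently large. For any nonempty codes $A,B\subset\Omega^n$ of constant compositions $P,Q$, there is a profile $\rho$ of length $n$ such that:

a) $\int p\,d\rho=nP$ and $\int q\,d\rho=nQ$;

b) $\int H(p)\,d\rho\ge\log|A|-\epsilon n$ and $\int H(q)\,d\rho\ge\log|B|-\epsilon n$;

c) if $\rho$ is $\epsilon$-aperiodic, then every integer $t$ with $t_-(\rho)+\epsilon n\le t\le t_+(\rho)-\epsilon n$ satisfies

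$$\log\frac1{f_{A,B}(t)}\le I_\rho(t)+\epsilon n.\tag{5}$$

*Proof:* Let $L$ be the least common multiple of the nonzero second differences, or 1 if there are none. We take an integer $K$ large in terms of $\epsilon$, and then $n$ large in terms of $K$. Put $m=n/K$ and $N=\lceil K^{2/3}\rceil$. All $o(n)$ terms are uniform in $A,B,t$.

*Step 1: Cutting.* Apply Theorem 3 with $w=\lceil\sqrt n\rceil$ a total of $K-1$ times, to obtain $K$ blocks of lengths $\lfloor m\rfloor$ or $\lceil m\rceil$. Let $A_k,B_k$ be their codes, $\rho_k$ their profiles, and $f_k=f_{A_k,B_k}$. Put $\rho=\sum_k\rho_k$. Properties a) and b) follow from (3) and parts a) and b) of Theorem 3. Part c) of that theorem gives the following.

$(*)$ If $f_k\ge\beta_k>0$ on an $L$-progression $\Pi_k$ for every $k$, then $f_{A,B}\ge2^{-o(n)}\prod_k\beta_k$ on an $L$-progression that is $o(n)$-close to $\sum_k\Pi_k$.

Assume from now on that $\rho$ and $t$ are as in c).

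*Step 2: Reserving blocks.* Consider a quadruple with $\partial\ne0$ and weight at least $\epsilon n$. The blocks in which it satisfies the hypothesis of Theorem 4, with $\delta=\epsilon/2$, have total length at least $\epsilon n/2$. So they number at least $\epsilon K/4$. Since $K$ is large, we can reserve $N$ such blocks for each of these quadruples, using no block twice. The reserved blocks have total length at most $CNm$.

In each reserved block, Theorem 4 gives a $|\partial|$-progression with at least $c\lfloor m\rfloor$ terms, where $c>0$ does not depend on $K$. On it $f_k\ge|\Omega|^{-2\lceil m\rceil}$. Let $u-v$ and $u+v$ be the least and greatest elements of the sum of these progressions. Then

$$|u|\le CNm,\qquad v\ge cNm/4.$$

Each of these progressions splits into $L$-progressions whose ends are within $L$ of its own. Their classes modulo $L$ form a coset of the subgroup generated by $\partial$. By aperiodicity, these subgroups together generate $\mathbb Z/L\mathbb Z$. We can therefore choose one $L$-progression $\Pi_k$ in each reserved block so that their sum lies in any prescribed class modulo $L$. The ends of this sum are within $KL$ of $u\pm v$.

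*Step 3: Aiming with the other blocks.* Let $\rho'$ be the sum of the profiles of the unreserved blocks. Take a rule attaining $I_\rho(t)$. On $\rho'$ it has information at most $I_\rho(t)$, and its value $t'$ satisfies $|t'-t|\le CNm$.

The numbers $t_\pm(\rho')$ are within $CNm$ of $t_\pm(\rho)$. For large $K$, both are therefore at distance at least $\epsilon n/2$ from $t'$. Mixing our rule with one of the two extreme rules, with weight at most $CNm/(\epsilon n)$, moves its value to $t-u$. Information is convex in the rule and never exceeds $n\log|\Omega|$. Hence the new rule has information at most $I_\rho(t)+CNm/\epsilon$.

Apply Theorem 2 with this rule in each unreserved block, independently of the others. Let $(X^k,Y^k)$ be the resulting pairs, and let $S_k=S(X^k,Y^k)$. Then $E\sum_kS_k=t-u$. By data processing, as in Theorem 1,

$$E\log\frac1{f_k(S_k)}=D(P_{S_k}\|f_k)+H(S_k)\le I(X^k;Y^k)+\log(Cn).$$

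Both $|S_k|$ and $\log(1/f_k(S_k))$ are at most $Cm$. Chebyshev's inequality thus provides values $s_k$ such that

$$\Big|\sum_ks_k-(t-u)\Big|\le C\sqrt K\,m,\qquad\sum_k\log\frac1{f_k(s_k)}\le I_\rho(t)+\frac{CNm}\epsilon+o(n).$$

*Step 4: Hitting $t$.* Put $\Pi_k=\{s_k\}$ in the unreserved blocks. Choose the reserved progressions so that $\sum_k\Pi_k$ lies in the class of $t$ modulo $L$. For large $K$ we have $C\sqrt K\,m\le v/2$. So $t$ belongs to $\sum_k\Pi_k$, at distance at least $v/2-KL$ from both ends.

This distance is linear in $n$. Hence $t$ also belongs to the progression supplied by $(*)$, and

$$\log\frac1{f_{A,B}(t)}\le I_\rho(t)+\frac{CN}{\epsilon K}\,n+o(n).$$

Since $N/K\to0$ as $K\to\infty$, this proves (5). □

The exponent in (5) cannot be lowered. Let $\rho$ have a bounded number of atoms, with integer masses $n_j$, located at pairs of compositions of words of length $n_j$. Let $A$ and $B$ be the Cartesian products of the corresponding composition classes. By the method of types, (3) holds up to $O(\log n)$, the function $f_{A,B}$ vanishes outside $[t_-(\rho),t_+(\rho)]$, and inside this interval

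$$\log\frac1{f_{A,B}(t)}\ge I_\rho(t)-O(\log n).$$

Nor can aperiodicity be omitted. If a prime divides the second differences of all quadruples of positive weight, then $S$ is constant modulo that prime on these codes.

## III. Mutual Information and Forbidden Intersections

The applications below use only the finiteness of the bound (5), which we first put in limiting form. Let $\kappa_-(p,q)$ and $\kappa_+(p,q)$ be the least and greatest expectations of $\kappa$ over couplings of $p$ and $q$.

*Theorem 6:* Suppose that, along a sequence $n\to\infty$, we have constant-composition codes $A,B$ and integers $t$ with $f_{A,B}(t)=0$. Suppose that the compositions tend to $P,Q$, that $t/n\to\tau$, and that $n^{-1}\log(|A||B|)\to R$. Then there is a random pair $(p,q)$ with

$$Ep=P,\qquad Eq=Q,\qquad E[H(p)+H(q)]\ge R,$$

for which at least one of the following holds:

1) $E\kappa_-(p,q)\ge\tau$;

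2) $E\kappa_+(p,q)\le\tau$;

3) for some fixed prime, almost surely, that prime divides every second difference with $a,a'$ in the support of $p$ and $b,b'$ in the support of $q$.

*Proof:* Apply Theorem 5 with $\epsilon\to0$ sufficiently slowly. Pass to a subsequence on which $\rho/n$ converges weakly and the set of quadruples of weight at least $\epsilon n$ is constant. Let $(p,q)$ have the limiting law. The entropies, the weights, and $\kappa_\pm$ are continuous, so they pass to the limit.

If the profiles are $\epsilon$-aperiodic, then $t$ lies outside the interval in c), which gives 1) or 2). Otherwise some prime divides the second differences of all quadruples in the constant set. Every other quadruple has limiting weight zero, which gives 3). □

Our first application determines the exponent in the two-family theorem of [2].

*Theorem 7:* Let $t\ge0$ be integers with $t/n\to\tau\in[0,1/2]$. Consider families $A,B$ of subsets of an $n$-set such that $|x\cap y|\ne t$ for all $x\in A$ and $y\in B$. The maximum of $n^{-1}\log(|A||B|)$ tends to

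$$\max\Big\{2h\Big(\frac{1-\tau}2\Big),\ 1+h(\tau)\Big\}.\tag{6}$$

*Proof:* The first term is attained when both families consist of all sets of size greater than $(n+t)/2$. For $\tau>0$, the second is attained when $A$ contains all sets and $B$ all sets of size less than $t$. For $\tau=0$, the first term is the larger.

Conversely, at the cost of a factor $(n+1)^2$, we may assume that each family has constant weight. Pass to a subsequence and apply Theorem 6 with $\Omega=\{0,1\}$ and $\kappa(a,b)=ab$. We identify $p$ and $q$ with their probabilities of the letter 1.

In case 1), the variable $z=(p+q-1)_+$ has mean at least $\tau$. Concavity of $h$ gives $h(p)+h(q)\le2h((1-z)/2)$, and hence $R\le2h((1-\tau)/2)$.

In case 2), we have $E\min(p,q)\le\tau$, so $R\le1+Eh(\min(p,q))\le1+h(\tau)$.

In case 3), one of $p,q$ is almost surely deterministic, so $R\le1$. □

For $\tau\le0.29$ the first term of (6) is the larger, and it is attained with $A=B$. In that range, the largest single family avoiding the intersection size $t$ therefore has $2^{nh((1-\tau)/2)+o(n)}$ members. In Erdős's case $\tau=1/4$, the base is $2^{h(3/8)}=1.9378\ldots$.

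We turn to the number of agreements between binary words, for which parity must be fixed.

*Theorem 8:* Let $k$ be integers with $2k/n\to\delta\in[0,1]$. Consider codes $A,B$ of even-weight binary words with no pair in $A\times B$ at Hamming distance $2k$. The maximum of $n^{-1}\log(|A||B|)$ tends to

$$2h\big(\max\{\delta,1-\delta\}/2\big).$$

*Proof:* For $\delta\ge1/2$, take the even-weight words of a single ball of radius $k-1$. For $\delta<1/2$, take those of two antipodal balls of radius just below $n/2-k$.

For the converse, restrict the codes to constant weights $2k_1$ and $2k_2$. The inner product then avoids the integer $k_1+k_2-k$. Apply Theorem 6 as before.

In case 1), the variable $z=\min\{p+q,\,2-p-q\}$ has mean at most $\delta$. Since $h(p)+h(q)\le2h(z/2)$, we get $R\le2h(\delta/2)$.

In case 2), we have $E|p-q|\ge\delta$. Since $h(p)+h(q)\le2h((1-|p-q|)/2)$, we get $R\le2h((1-\delta)/2)$.

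In case 3), $R\le1<2h(1/4)$. □

Any binary code has at least half of its words in one parity class, and flipping a coordinate if necessary makes that class even. Hence, as $n\to\infty$ through all multiples of 4, the largest subset of $\{\pm1\}^n$ with no orthogonal pair has $2^{nh(1/4)+o(n)}$ elements.

Larger alphabets lead to the sphere. We use Fathi's symmetrized Talagrand inequality [16, Theorem 1.1]; see also [9]. It states that if $\mu,\nu$ have finite second moments, $\mu$ is centered, and $\mathcal N$ is the standard normal law, then

$$W_2(\mu,\nu)^2\le2D(\mu\|\mathcal N)+2D(\nu\|\mathcal N),$$

where $W_2$ is the quadratic Wasserstein distance and the divergences are in nats.

Let $Z,Z'$ be real random variables with finite variances and finite differential entropies. Let $c^*>0$ be their largest covariance over all couplings. Applying Fathi's inequality to the centered variables, divided by $\sqrt{c^*}$, gives

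$$h_{\rm diff}(Z)+h_{\rm diff}(Z')\le\log(2\pi e\,c^*).\tag{7}$$

*Theorem 9:* For every $\epsilon>0$ and all sufficiently large $n$, there is a finite nonempty set $T\subset\mathbb Z^n$ of nonzero vectors of equal length with the following property. If $A,B\subset T$ and no pair in $A\times B$ is orthogonal, then

$$|A||B|\le2^{-(1-\epsilon)n}|T|^2.\tag{8}$$

*Proof:* Round a centered normal variable of large variance to the integers, and truncate it far out. This gives a distribution $P$ on a finite set $\Omega\subset\mathbb Z$ whose second moment $V$ satisfies

$$2H(P)\ge\log\big(2\pi e(\sqrt V+1)^2\big)-\epsilon/2 .$$

Let $T$ be a composition class whose composition tends to $P$.

Suppose that (8) fails for infinitely many $n$. Theorem 6, with $\kappa(a,b)=ab$ and $\tau=0$, gives a random pair with $Ep=Eq=P$ and

$$E[H(p)+H(q)]\ge\log\big(\pi e(\sqrt V+1)^2\big)+\epsilon/2.\tag{9}$$

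Let $\mu,\mu'$ be the means of $p,q$, and $s,s'$ their standard deviations. Then $E(\mu^2+s^2)=E(\mu'^2+s'^2)=V$.

In case 2), let $\xi$ be the largest covariance of a coupling of $p$ and $q$. We have

$$E\xi\le-E\mu\mu'\le\tfrac12E(\mu^2+\mu'^2),\qquad E\xi\le\tfrac12E(s^2+s'^2).$$

Adding these gives $E\xi\le V/2$.

To each of the two integer variables, add independent noise uniform on $(-1/2,1/2)$. The resulting differential entropies are $H(p)$ and $H(q)$. Rounding recovers the integer variables. So, by the Cauchy–Schwarz inequality, any coupling of the noisy variables has covariance at most $\xi+(s+s')/\sqrt{12}+1/12$. By (7) and Jensen's inequality,

$$E[H(p)+H(q)]\le\log\Big(2\pi e\big(V/2+\sqrt{V/3}+1/12\big)\Big),$$

which contradicts (9). Case 1) is the same after changing the sign of one variable.

In case 3), the second differences are $(a-a')(b-b')$. Hence one of $p,q$ is supported in a single class modulo the prime. Suppose that it is $p$. An integer variable of variance $\sigma^2$ has entropy at most $\frac12\log(2\pi e(\sigma^2+1/12))$. Since the prime is at least 2,

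$$H(p)+H(q)\le\log\Big(2\pi e\sqrt{\big(\tfrac{s^2}4+\tfrac1{12}\big)\big(s'^2+\tfrac1{12}\big)}\Big)\le\log\Big(\pi e\big(\tfrac{s^2+s'^2}2+1\big)\Big).$$

The last bound is symmetric in $p$ and $q$, so it holds almost surely. Its mean is at most $\log(\pi e(V+1))$, which again contradicts (9). □

Normalize $T$ to the unit sphere and rotate it at random. By (8), a measurable set with no orthogonal pair contains at most a fraction $2^{-(1-\epsilon)n/2}$ of every rotated copy. Its normalized measure is the expected fraction, and so is at most $2^{-n/2+o(n)}$. An open cap of angular radius $\pi/4$ attains this exponent. This proves the double cap conjecture [13] up to a factor $2^{o(n)}$.

If instead $T$ is scaled to radius $1/\sqrt2$, its orthogonal pairs are exactly its pairs at distance 1. Applying (8) to each color class shows that any coloring of $\mathbb R^n$ in which points at distance 1 receive different colors uses at least $(\sqrt2-o(1))^n$ colors.

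These results concern exponents only. They do not identify the extremal sets for finite $n$, and so do not prove the double cap conjecture in its exact form. Also, when the second term of (6) is the larger, Theorem 7 does not determine the single-family exponent, because the construction attaining that term uses two different families.
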